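# Hybrid Steepest Descent for Merely Accretive Operators of Type (S) in Spaces without Contractively Complemented Euclidean Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real uniformly convex and uniformly smooth Banach space, $T:E\to E$ a nonexpansive map, and $G:E\to E$ a Lipschitz map which is merely accretive on $T(E)$. Suppose that the solution set $\Omega$ of $\mathrm{VI}(G,\mathrm{Fix}(T))$ is nonempty and bounded, and that a compactness condition of Browder's type (S) holds. For $\sigma\in(0,1)$ and $\lambda_n\in[0,1]$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$, let $x_{n+1}=(1-\sigma)x_n+\sigma[Tx_n-\delta\lambda_{n+1}G(Tx_n)]$. If no Euclidean plane in $E$ is the range of a norm-one projection, we prove that $\operatorname{dist}(x_n,\Omega)\to0$ for each $x_0$ and all sufficiently small $\delta>0$. Every $\delta>0$ is allowed when $G$ is coercive. The condition on $E$ is necessary for this to hold for all such $T$ and $G$. It is satisfied by real $L_p$, $1<p<\infty$, $p\ne2$, and by no Hilbert space of dimension at least two. When $G$ is also strictly accretive, uniform smoothness is the only condition needed on $E$. This case contains a theorem of Chidume, Chidume, and Ali.

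## 1. Introduction

Let $E$ be a real smooth Banach space and $j:E\to E^*$ its normalized duality map, so that $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. Let $T:E\to E$ be nonexpansive with $K:=\mathrm{Fix}(T)\neq\emptyset$, and let $G:E\to E$. The problem $\mathrm{VI}(G,K)$ asks for $x^*\in K$ with

$$\langle Gx^*,j(y-x^*)\rangle\ge0\quad\forall y\in K.\tag{1.1}$$

We write $\Omega$ for its solution set and put

$$D(x,y):=\langle Gx-Gy,j(x-y)\rangle .\tag{1.2}$$

The map $G$ is *accretive*, *strictly accretive*, or *$\eta$-strongly accretive* ($\eta>0$) on a set if $D(x,y)\ge0$, $D(x,y)>0$, or $D(x,y)\ge\eta\|x-y\|^2$, respectively, for distinct points of that set. The formulations using $j_q(x)=\|x\|^{q-2}j(x)$ are equivalent to these.

Yamada [1] introduced the hybrid steepest descent method for strongly monotone Lipschitz maps in Hilbert space, and Xu and Kim [2] weakened his step-size conditions. Chidume, Chidume, and Ali [3] studied the averaged form

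$$x_{n+1}=(1-\sigma)x_n+\sigma\big[Tx_n-\delta\lambda_{n+1}G(Tx_n)\big],\quad n\ge0,\tag{1.3}$$

where $\sigma\in(0,1)$ and $\{\lambda_n\}\subset[0,1]$ satisfies only

$$\text{C1: }\lim\lambda_n=0;\qquad\text{C2: }\sum\lambda_n=\infty.\tag{1.4}$$

Their main result [3, Theorem 3.4] gives strong convergence to the solution when $E$ is $q$-uniformly smooth, $q\ge2$, $G$ is Lipschitz and $\eta$-strongly accretive, and $\delta$ is below a threshold which vanishes with $\eta$.

Related schemes have been treated in other Banach spaces, including reflexive spaces with a uniformly Gâteaux differentiable norm, with strong accretivity retained (see, e.g., [4–6]). The results known to us for $\eta=0$ either keep some form of strictness or change the method. Ogura and Yamada [7] treat paramonotone maps in finite-dimensional Hilbert space, that is, monotone maps for which $D(x,y)=0$ forces $Gx=Gy$. Wang and Xu [8] add a regularizing contraction. Cortild, Marschner, and Staudigl [9] obtain weak convergence of averages of a regularized scheme in Hilbert space, under a geometric condition on the constraint. In Hilbert space some such concession is unavoidable, since (1.3) fails for a quarter turn of the plane.

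The purpose of this paper is to show that, in uniformly convex and uniformly smooth spaces, this rotation is the only obstruction, provided that $\Omega$ is nonempty and bounded and the compactness condition (S) of Section 2 holds. Under these assumptions, the unmodified iterates (1.3), with $\delta$ small, approach $\Omega$ in norm for all $T$ and all Lipschitz $G$ accretive on $T(E)$ if and only if $E$ has no contractively complemented Euclidean plane (Theorems 3.5 and 3.6). Thus, under the same assumptions, the endpoint $\eta=0$ is admissible in real $L_p$, $1<p<\infty$, $p\neq2$, with no strictness, paramonotonicity, error bound, or ergodic averaging. Theorem 3.5 also contains [3, Theorem 3.4]. Condition (S) cannot be omitted, but a weaker conclusion survives without it (Theorem 3.9).

The geometric condition comes from finite-dimensional dynamics. Lyubich [10] used it for linear contractions. Lemmens and van Gaans [11], extending work of Sine [12] on $\ell_p^n$, showed that it forces bounded orbits of nonexpansive maps on strictly convex finite-dimensional spaces to approach periodic orbits. Lemma 3.1 follows their idea of linearizing on a nonexpansive retract. In infinite dimensions one must also bound the generator, because $L_p$ of the circle does carry a nontrivial flow of isometries. We further use Kobayashi's induction [13] and the idea of studying an algorithm through invariant measures of a limiting flow [14]. Since the iterates are not known beforehand to be relatively compact, we apply this idea to their asymptotic centers.

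## 2. Preliminaries

Throughout, $E$ is uniformly smooth. Then $E$ is reflexive, $j$ is uniformly continuous on bounded sets, and every nonexpansive self-map of a nonempty bounded closed convex subset of $E$ has a fixed point (see [15]). A *contractively complemented Euclidean plane* is a subspace isometric to $\ell_2^2$ which is the range of a linear projection of norm one.

The following is a version of Browder's condition (S) [16] for the pair $(T,G)$.

**(S)** If $u\in K$ and $\{u_m\}\subset T(E)$ is bounded, with $u_m-Tu_m\to0$, $j(u_m-u)\rightharpoonup0$, and $D(u_m,u)\to0$, then $u_m\to u$.

Condition (S) holds if $G=G_1+G_2$, where $G_1$ is strongly accretive and $G_2$ maps bounded sets to relatively compact sets, because then $\langle G_2u_m-G_2u,j(u_m-u)\rangle\to0$. It holds for every $G$ if each bounded sequence with $u_m-Tu_m\to0$ has a convergent subsequence. This is the case when $T$ is compact or $\dim E<\infty$.

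Bounded subsets of separable subspaces of $E^*$ are weakly metrizable. Hence finitely many limits of bounded families along a free ultrafilter on a countable set, whether scalar or weak in $E^*$, are also attained along one sequence of distinct indices. We use this when applying (S).

**Lemma 2.1** (see [17, 18]). *Let $F:E\to E$ be nonexpansive with $\mathrm{Fix}(F)\ne\emptyset$, and let $u\in E$. The solution of $y_t=tu+(1-t)Fy_t$ converges strongly, as $t\downarrow0$, to a point $Q_Fu$. The map $Q_F$ is a nonexpansive retraction onto $\mathrm{Fix}(F)$, and $Q_Fu$ is the only $q\in\mathrm{Fix}(F)$ such that $\langle u-q,j(b-q)\rangle\le0$ for all $b\in\mathrm{Fix}(F)$.*

We need the following standard consequence (compare [19]). If $\{u_m\}$ is bounded and $u_m-Fu_m\to0$, then

$$\limsup_m\langle u-Q_Fu,j(u_m-Q_Fu)\rangle\le0.\tag{2.1}$$

Indeed, $I-F$ is accretive and $(1-t)(y_t-Fy_t)=t(u-y_t)$, so $\limsup_m\langle u-y_t,j(u_m-y_t)\rangle\le0$. Now let $t\downarrow0$.

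**Lemma 2.2.** *Let $F:E\to E$ be nonexpansive, and let $\phi:E\to\mathbb R$ be continuous, convex, and coercive, with $\phi\circ F\le\phi$. Then $\phi$ attains its minimum at a fixed point of $F$. This applies to $\phi(y)=\lim_U\|v_i-y\|^2$, where $\{v_i\}$ is bounded and $v_i-Fv_i\to0$ along the ultrafilter $U$. A point $c$ minimizes this function if and only if $j(v_i-c)\rightharpoonup0$ along $U$.*

*Proof.* The set of minimizers is nonempty, bounded, closed, convex, and $F$-invariant. The derivative of the last function at $c$ in the direction $v$ is $-2\lim_U\langle v,j(v_i-c)\rangle$. □

**Lemma 2.3** (see [20]). *Let $T$ be a nonexpansive self-map of a bounded closed convex set $B$, let $\sigma\in(0,1)$, and put $T_\sigma=(1-\sigma)I+\sigma T$. Then $\|T_\sigma^Nx-TT_\sigma^Nx\|\to0$ uniformly for $x\in B$.*

**Lemma 2.4** (see [21]). *Let $A$ be a set-valued accretive operator with closed domain $K$, and suppose that the range of $I+sA$ contains $K$ for all small $s>0$. Then the resolvents $R_s=(I+sA)^{-1}$ are nonexpansive, and there is a semigroup $\{\Phi_t\}_{t\ge0}$ of nonexpansive self-maps of $K$ such that, for $y\in K$, $g\in Ay$, and $l\in\mathbb N$,*

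$$\|R_sy-y\|\le s\|g\|,\qquad\|\Phi_ty-y\|\le t\|g\|,\qquad\|R_s^ly-\Phi_{ls}y\|\le2s\sqrt l\,\|g\|.\tag{2.2}$$

**Lemma 2.5** (see [22, 23]). *The range of a norm-one linear projection on an $L_p$ space, $1<p<\infty$, is linearly isometric to an $L_p$ space.*

## 3. Main results

The standing assumptions of this section are as follows.

**(A)** $E$ is a real uniformly smooth Banach space, $T:E\to E$ is nonexpansive with $K=\mathrm{Fix}(T)\ne\emptyset$, $G:E\to E$ is $\kappa$-Lipschitzian and accretive on $T(E)$, and $\sigma\in(0,1)$.

We consider two alternative hypotheses, of which the first is our main concern.

**(H1)** $E$ is uniformly convex and has no contractively complemented Euclidean plane.

**(H2)** $G$ is strictly accretive on $K$.

Put $Q=Q_T$. For $0<s<1/\kappa$ and $u\in E$, let $R_su$ be the fixed point of the strict contraction $y\mapsto Q(u-sGy)$. By Lemma 2.1, $y=R_su$ means that

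$$y\in K,\qquad\langle u-y-sGy,j(b-y)\rangle\le0\quad\forall b\in K.\tag{3.1}$$

Thus $R_s$ is the resolvent of the accretive operator

$$Ay=Gy+\{v\in E:\langle v,j(b-y)\rangle\le0\ \ \forall b\in K\},\qquad y\in K.$$

It is nonexpansive on $E$, and $\mathrm{Fix}(R_s)=\Omega$. Let $\Phi_t$ be the semigroup of Lemma 2.4. It fixes each point of $\Omega$, and (2.2) holds with $g=Gy$.

For $w,b\in K$ and $y_l=R_s^lw$, (3.1) gives

$$\tfrac12\|y_l-b\|^2-\tfrac12\|y_{l-1}-b\|^2\le\langle y_l-y_{l-1},j(y_l-b)\rangle\le-s\langle Gy_l,j(y_l-b)\rangle.$$

Summing and letting $s\downarrow0$, we obtain

$$\tfrac12\|\Phi_tw-b\|^2\le\tfrac12\|w-b\|^2-\int_0^t\langle G\Phi_\tau w,j(\Phi_\tau w-b)\rangle\,d\tau.\tag{3.2}$$

Call $y\in K$ *almost periodic* if $\{\Phi_ty:t\ge0\}$ is relatively compact and $\Phi_{t_l}y\to y$ for some sequence $t_l\to\infty$. The next lemma takes the place of strong accretivity.

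**Lemma 3.1.** *Assume* (A), (H1), *and $\Omega\ne\emptyset$. Then every almost periodic point belongs to $\Omega$.*

*Proof.* Let $y$ and $\{t_l\}$ be as in the definition, and fix $z\in\Omega$.

*Step 1. Linearization.* Fix a free ultrafilter $V$ on $\mathbb N$. For $x\in E$, let $Fx$ be the weak limit along $V$ of the bounded sequence $\Phi_{t_l}Qx$. Then $F$ is nonexpansive. By strict convexity, $K$ and $C:=\mathrm{Fix}(F)$ are closed and convex. In particular $K$ is weakly closed, so $C\subset K$.

For $w\in C$ we have $\|\Phi_{t_l}w-z\|\le\|w-z\|$, so uniform convexity turns the weak limit into a norm limit. Hence

$$C=\{w\in K:\lim\nolimits_V\|\Phi_{t_l}w-w\|=0\}.$$

This set contains $y$ and $z$ and is invariant under each $\Phi_t$. For $w,w'\in C$, the nonincreasing function $\|\Phi_tw-\Phi_tw'\|$ has limit $\|w-w'\|$, so it is constant. Therefore $\Phi_t$ is isometric on $C$, and by strict convexity it is affine on $C$.

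Let $X_0=\operatorname{span}(C-C)=\bigcup_{r>0}r(C-C)$, and let $X$ be its closure. The formula $W(t)(w-w')=\Phi_tw-\Phi_tw'$ defines a strongly continuous semigroup of linear isometries of $X$ into itself.

*Step 2. There is a contractive linear projection $\Pi$ of $E$ onto $X$.* For a nonempty finite set $Y\subset C$ with barycenter $c_Y$, and for $\varepsilon>0$, consider

$$x\longmapsto\varepsilon^{-1}\big(Q_F(c_Y+\varepsilon x)-c_Y\big).$$

This map is nonexpansive, takes values in $X$, and fixes $0$. It fixes any given $x\in\operatorname{span}(Y-Y)$ once $\varepsilon$ is small. Take pointwise weak limits along ultrafilters, first as $\varepsilon\downarrow0$ and then as $Y$ increases. The result is a nonexpansive map $F_1:E\to X$ fixing $X_0$, so $\mathrm{Fix}(F_1)=X$.

Put $\Pi=Q_{F_1}$. Since $X$ is a subspace, Lemma 2.1 says that $\Pi x$ is the only $q\in X$ with $\langle x-q,j(v)\rangle=0$ for all $v\in X$. This condition is linear in $(x,q)$, so $\Pi$ is linear.

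*Step 3. The generator of $W$ is bounded.* For $x\in X_0$, the quotients $(W(t)x-x)/t$ are bounded, by (2.2). Let $Nx\in X$ be their weak limit along a fixed ultrafilter as $t\downarrow0$. Then $N$ is linear on $X_0$. Combining (3.2) with

$$\langle\Phi_tw-w,j(w-b)\rangle\le\tfrac12\|\Phi_tw-b\|^2-\tfrac12\|w-b\|^2$$

and dividing by $t$, we find

$$\langle N(w-z)+Gw,j(b-w)\rangle\ge0,\qquad w\in C,\ b\in K.\tag{3.3}$$

Let $x,v\in X_0$. Choose a finite $Y\subset C$ with $x,v\in\operatorname{span}(Y-Y)$. For small $\varepsilon>0$, the points $c_Y$ and $c_Y+\varepsilon x$, and their translates by $\pm\varepsilon v$, lie in $C$. By (3.3), $\langle N(w-z)+Gw,j(v)\rangle=0$ for both $w=c_Y$ and $w=c_Y+\varepsilon x$. Subtraction gives

$$|\langle Nx,j(v)\rangle|\le\kappa\|x\|\|v\|.$$

This extends to $v\in X$, and the choice $v=Nx$ yields $\|Nx\|\le\kappa\|x\|$. Extend $N$ to $X$ by continuity.

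For $x\in X_0$ and $f\in X^*$, the function $t\mapsto\langle W(t)x,f\rangle$ is Lipschitz, and its derivative equals $\langle W(t)Nx,f\rangle$ wherever it exists. Hence $W(t)x-x=\int_0^tW(\tau)Nx\,d\tau$ on $X_0$, and so on $X$. Thus $W(t)=e^{tN}$, and $W$ extends to a group of surjective isometries indexed by $\mathbb R$.

*Step 4. A Euclidean plane.* Call $\omega>0$ a *frequency* if there are $e_1\ne0$ and $e_2$ in $X$ such that

$$W(t)e_1=(\cos\omega t)e_1+(\sin\omega t)e_2,\qquad t\in\mathbb R.\tag{3.4}$$

Then $\|e_2\|=\|e_1\|$ and $Ne_1=\omega e_2$, so $\omega\le\kappa$.

A number $\omega>0$ is a frequency whenever, for some $v\in X$ and $f\in X^*$,

$$\lim_{\tau\to\infty}\frac1\tau\int_0^\tau e^{i\omega t}\langle W(t)v,f\rangle\,dt\quad\text{exists and is nonzero}.\tag{3.5}$$

To see this, let $e_1$ and $e_2$ be the weak limits of $\tau^{-1}\int_0^\tau(\cos\omega t)W(t)v\,dt$ and $\tau^{-1}\int_0^\tau(\sin\omega t)W(t)v\,dt$ along an ultrafilter as $\tau\to\infty$. A change of variable gives (3.4). By (3.5) the two vectors are not both zero, and then (3.4) forces $e_1\ne0$.

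Suppose that $y\notin\Omega$. By (3.3), $N(y-z)\ne0$, so some function $t\mapsto\langle W(t)(y-z),f\rangle$ is nonconstant. The two-sided orbit of $y-z$ is relatively compact, because $W(-t)(y-z)=\lim_lW(t_l-t)(y-z)$. By Bochner's criterion, this scalar function is almost periodic in Bohr's sense. The uniqueness theorem for Fourier–Bohr coefficients then gives (3.5) for some $\omega>0$.

The set of frequencies is therefore nonempty and bounded. Choose a frequency $\omega$ greater than half its supremum, and take $\|e_1\|=1$ in (3.4). Since $W(t)$ is isometric,

$$\|\alpha e_1+\beta e_2\|=(\alpha^2+\beta^2)^{1/2},\qquad\alpha,\beta\in\mathbb R.$$

For $v\in X$, smoothness gives

$$g_v(t):=\langle W(t)v,j(e_1)\rangle=\langle v,j(W(-t)e_1)\rangle.$$

Thus $g_v(t+\pi/\omega)=-g_v(t)$, so $g_v$ has period $2\pi/\omega$ and mean zero. None of $2\omega,3\omega,\dots$ is a frequency, so by (3.5) all its higher Fourier coefficients vanish. Consequently

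$$g_v(t)=\langle v,j(e_1)\rangle\cos\omega t-\langle v,j(e_2)\rangle\sin\omega t.$$

Define $Pv=\langle v,j(e_1)\rangle e_1+\langle v,j(e_2)\rangle e_2$. Then $\|Pv\|=\max_t|g_v(t)|\le\|v\|$. Taking $v=e_1$ and $v=e_2$ shows that $\langle e_1,j(e_2)\rangle=\langle e_2,j(e_1)\rangle=0$, so $P$ fixes $e_1$ and $e_2$. Hence $P\Pi$ is a norm-one projection of $E$ onto a Euclidean plane, contrary to (H1). □

We now relate the iteration to the semigroup. A *run* is a finite sequence $x_0,\dots,x_N$ satisfying

$$x_{n+1}=T_\sigma x_n-a_nG(Tx_n),\qquad a_n\ge0.\tag{3.6}$$

Its *times* are $t_n=\sum_{m<n}a_m$, and its *duration* is $t_N$. The scheme (1.3) corresponds to $a_n=\sigma\delta\lambda_{n+1}$.

If a run lies in a ball on which $\|GTx\|\le M$, then $\|x_n-T_\sigma^{n-m}x_m\|\le M(t_n-t_m)$ for $m\le n$. Lemma 2.3, applied to a larger ball centered in $K$, therefore gives the following fact.

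**(R)** For each ball and each $\varepsilon>0$ there are $N_0$ and $\bar a>0$ such that every run in that ball with all $a_n\le\bar a$ satisfies $\|x_n-Tx_n\|\le\varepsilon$ for $n\ge N_0$.

Call a sequence of runs, indexed by $k$, *fine* if all the runs lie in one ball and both $\max_na_n$ and $\max_n\|x_n-Tx_n\|$ tend to $0$ as $k\to\infty$. We suppress the index $k$ on $x_n$, $a_n$, and $t_n$. The symbol $\varepsilon_k$ denotes positive numbers tending to zero, independent of $n$, which may change from line to line.

For $y\in K$, pairing $x_{n+1}-y$ with $j(x_{n+1}-y)$ gives

$$\tfrac12\|x_{n+1}-y\|^2\le\tfrac12\|x_n-y\|^2-a_n\langle G(Tx_n),j(x_{n+1}-y)\rangle.\tag{3.7}$$

In a fine sequence, $x_{n+1}-Tx_n\to0$ uniformly in $n$. Hence, uniformly for $y$ in bounded subsets of $K$,

$$\tfrac12\|x_{n+1}-y\|^2\le\tfrac12\|x_n-y\|^2-a_n\big[D(Tx_n,y)+\langle Gy,j(x_{n+1}-y)\rangle-\varepsilon_k\big].\tag{3.8}$$

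Here $D(Tx_n,y)\ge0$, since $K\subset T(E)$. For each $c\in\Omega$ we have $c=Q(c-Gc)$, so (2.1) gives

$$\langle Gc,j(x_{n+1}-c)\rangle\ge-\varepsilon_k.\tag{3.9}$$

By equicontinuity in $c$, this bound is uniform on compact subsets of $\Omega$.

**Lemma 3.2.** *Assume* (A). *Given a fine sequence of runs, $y\in K$, and $\varepsilon>0$, the following holds for all large $k$:*

$$\|x_n-\Phi_{t_n-t_m}y\|^2\le\|x_m-y\|^2+\varepsilon\quad\text{whenever }m\le n\text{ and }t_n-t_m\le2.$$

*Proof.* All estimates below are independent of $m$, so we relabel to have $m=0$. Fix $0<s<\min\{1,1/\kappa\}$. For $0\le l\le2/s$, put

$$y_l=R_s^ly,\qquad w(l,n)=\tfrac12\|x_n-y_l\|^2-\tfrac12\|x_0-y\|^2.$$

By (2.2) and (3.7), there is $M$, independent of $s$ and $k$, with $w(l,0)\le Mls$ and $w(0,n)\le Mt_n$.

For $l\ge1$ we have $y_l=Q(y_{l-1}-sGy_l)$. By (2.1) and convexity of the squared norm,

$$\begin{aligned}-\langle Gy_l,j(x_{n+1}-y_l)\rangle&\le s^{-1}\langle y_l-y_{l-1},j(x_{n+1}-y_l)\rangle+\varepsilon_k\\&\le s^{-1}\big(w(l-1,n+1)-w(l,n+1)\big)+\varepsilon_k,\end{aligned}$$

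where $\varepsilon_k$ may depend on $s$. Inserting this in (3.8), we get

$$(s+a_n)w(l,n+1)\le s\,w(l,n)+a_nw(l-1,n+1)+sa_n\varepsilon_k.\tag{3.10}$$

Let $k$ be so large that all $a_n\le s$, and put $q(l,n)=(t_n-ls)^2+s(t_n+ls)$. Direct expansion gives

$$\frac{s\,q(l,n)+a_nq(l-1,n+1)}{s+a_n}=q(l,n+1)+a_ns-\frac{2a_ns^2}{s+a_n}\le q(l,n+1).$$

By (3.10), concavity of the square root, and induction on $l+n$,

$$w(l,n)\le M\sqrt{q(l,n)}+\varepsilon_kt_n.$$

For $t_n\le2$, take $l=\lfloor t_n/s\rfloor$. Then $q(l,n)\le5s$, and (2.2) gives $\|y_l-\Phi_{t_n}y\|\le4\sqrt s\,\|Gy\|$. It remains to choose $s$ small and then $k$ large. □

Consider next a fine sequence whose durations $L_k$ tend to infinity. After discarding finitely many runs, we may assume that all $a_n<1$ and $M_k:=\lfloor L_k\rfloor\ge1$. In the $k$th run, let $n(l)$ be the least $n$ with $t_n\ge l$. Put $\mathcal I=\{(k,l):0\le l<M_k\}$, and for $i=(k,l)\in\mathcal I$ define

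$$u_i=x_{n(l)},\qquad B_i=\{x_n:n(l)\le n<n(l+1)\},\qquad\theta i=(k,\ l+1\bmod M_k).$$

Fix a free ultrafilter $V$ on $\mathbb N$. By the Riesz theorem, there is a regular Borel probability measure $\nu$ on the compact space $\beta\mathcal I$ of ultrafilters on $\mathcal I$ such that

$$\int\lim\nolimits_Uf\;d\nu(U)=\lim_{k\to V}\frac1{M_k}\sum_{l<M_k}f(k,l),\qquad f\in\ell_\infty(\mathcal I).\tag{3.11}$$

The bijection $\theta$ extends to a homeomorphism of $\beta\mathcal I$ which preserves $\nu$.

**Lemma 3.3.** *Assume* (A), *$\Omega\ne\emptyset$, and one of* (H1), (H2). *In the setting just described, for $\nu$-almost every $U$ there is $c\in\Omega$ such that*

(i) *$j(v_i-c)\rightharpoonup0$ along $U$ for every choice of points $v_i\in B_i$;*

(ii) *if* (S) *holds, then $\lim_U\|u_i-c\|=0$.*

*Proof.* By (3.11), almost every $U$ is free and does not contain the set $\{(k,M_k-1):k\in\mathbb N\}$. We consider only such $U$. Along them, $k\to\infty$. Put

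$$\phi_U(y)=\lim\nolimits_U\|u_i-y\|^2,\qquad r(U)=\min_E\phi_U.$$

By Lemma 2.2, the minimum is attained in $K$. Given $v_i\in B_i$, let $\tau\in[0,1]$ be the limit along $U$ of the time elapsed from $u_i$ to $v_i$. Lemma 3.2 gives, for $y\in K$,

$$\lim\nolimits_U\|v_i-\Phi_\tau y\|^2\le\phi_U(y),\qquad\phi_{\theta U}(\Phi_{1-\tau}y)\le\lim\nolimits_U\|v_i-y\|^2.\tag{3.12}$$

The choice $v_i=u_i$ yields

$$\phi_{\theta U}(\Phi_1y)\le\phi_U(y),\qquad y\in K.\tag{3.13}$$

Thus $r(\theta U)\le r(U)$. The function $r$ is bounded and upper semicontinuous, and $\theta$ preserves $\nu$. Hence

$$r(\theta U)=r(U)\quad\text{almost everywhere}.\tag{3.14}$$

We claim that, for almost every $U$, some point of $\Omega$ minimizes $\phi_U$.

*Case* (H1). The squared norm is uniformly convex on bounded sets [24]. Hence $\phi_U$ has a unique minimizer $\gamma(U)\in K$. Moreover, points at which $\phi_U$ is nearly minimal are near $\gamma(U)$, uniformly in $U$. Since $U\mapsto\phi_U(y)$ is continuous for each $y$, the restriction of $\gamma$ to a set is continuous whenever that of $r$ is. By Lusin's theorem, $\gamma$ is measurable and, outside a null set, takes its values in a separable set.

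Let $\pi$ be the distribution of $\gamma$. It is concentrated on its support. By (3.13) and (3.14), $\gamma(\theta U)=\Phi_1\gamma(U)$ almost everywhere, so $\Phi_1$ preserves $\pi$.

Let $y\in\operatorname{supp}\pi$ and $\varepsilon>0$. Invariance and nonexpansiveness give, for open balls,

$$\pi\big(B(\Phi_ny,\varepsilon)\big)\ge\pi\big(B(y,\varepsilon)\big)>0,\qquad n\in\mathbb N.$$

Hence every $2\varepsilon$-separated subset of $\{\Phi_ny\}$ is finite. This sequence is therefore relatively compact, and by joint continuity of $\Phi$ so is the whole orbit of $y$. By Poincaré recurrence, some point of $B(y,\varepsilon)\cap K$ returns to that ball at arbitrarily large times $n$. At those times $\|\Phi_ny-y\|<2\varepsilon$. Thus $y$ is almost periodic, and Lemma 3.1 gives $y\in\Omega$. The claim follows.

*Case* (H2). Fix $z\in\Omega$, and let $r_1(U)$ be the minimum of $\phi_U+\|\cdot-z\|^2$ on $E$. By Lemma 2.2, it is attained at some $y\in K$. By (3.13),

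$$r_1(\theta U)\le\phi_U(y)+\|\Phi_1y-z\|^2\le r_1(U).$$

As before, equality holds almost everywhere, and then $\|\Phi_1y-z\|=\|y-z\|$. In (3.2) with $w=y$ and $b=z$, the integrand is at least $D(\Phi_\tau y,z)\ge0$. Hence $D(y,z)=0$, so $y=z$. The derivative of $\|\cdot-z\|^2$ vanishes at $z$, and therefore so does that of $\phi_U$. This proves the claim.

Now let $U$ satisfy (3.14), and let $c\in\Omega$ minimize $\phi_U$. For any choice $v_i\in B_i$ and any $y\in K$, (3.12) gives

$$\lim\nolimits_U\|v_i-c\|^2\le r(U)=r(\theta U)\le\lim\nolimits_U\|v_i-y\|^2.$$

Thus $\lim_U\|v_i-c\|^2=r(U)$, and (i) follows from Lemma 2.2.

For (ii), sum (3.8) with $y=c$ over the $i$th block and use (3.9). This gives

$$\lim\nolimits_U\sum_{n(l)\le n<n(l+1)}a_nD(Tx_n,c)\le\tfrac12\phi_U(c)-\tfrac12\phi_{\theta U}(c)\le0.$$

The total weight of the block tends to $1$. So if $v_i$ minimizes $D(T\,\cdot\,,c)$ on $B_i$, then $\lim_UD(Tv_i,c)=0$. Since $v_i-Tv_i\to0$, part (i) and condition (S), applied to $Tv_i$, give $r(U)=0$. □

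**Lemma 3.4.** *Assume* (A), (S), *and one of* (H1), (H2). *Let $\Omega$ be nonempty and bounded, and put $\rho(x)=\operatorname{dist}(x,\Omega)$. For all $r,\varepsilon>0$ there is $k\in\mathbb N$ such that every run with $\rho(x_0)\le r$ and all $a_n\le1/k$ satisfies*

$$\rho(x_n)\le r+\varepsilon\ \text{ for all }n,\qquad\rho(x_n)\le\varepsilon\ \text{ whenever }t_n\ge k.\tag{3.15}$$

*Proof.* We first show that $\Omega$ is compact. Let $\{z_m\}\subset\Omega$. Lemma 2.2 with $F=R_s$ gives $c\in\Omega$ such that $j(z_m-c)\rightharpoonup0$ along a subsequence. Adding the variational inequalities for $z_m$ and $c$ gives $D(z_m,c)=0$. By (S), that subsequence converges to $c$.

Suppose that the assertion fails for every $k$. Choose a run for each $k$, and stop it at the first index $N_k$ at which (3.15) fails. These runs lie in one ball, so for some constant $M$,

$$\rho(x_{n+1})\le\rho(x_n)+Ma_n.$$

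After passing to a subsequence, one of the following holds for all $k$:

- $\rho(x_{N_k})>\beta$, where $\beta:=r+\varepsilon$;
- $t_{N_k}\ge k$ and $\rho(x_{N_k})>\beta$, where $\beta:=\varepsilon$.

Put $s_k=\lceil\sqrt k\rceil$. The first $s_k$ steps have duration at most $s_k/k\to0$. Thus, for large $k$, we have $N_k>s_k$ and $\rho(x_{s_k})\le r+\varepsilon/2$. Let $m_k$ be the last index in $[s_k,N_k]$ at which $\rho\le\beta-\varepsilon/2$. If there is none, put $m_k=s_k$. By (R), the runs $x_{m_k},\dots,x_{N_k}$ form a fine sequence. Let $L_k$ be their durations.

If there was no such index, we are in the second alternative, and $L_k\ge k-1$. Otherwise, apply (3.8) and (3.9) at a point of the compact set $\Omega$ nearest to $x_n$. This gives $\rho(x_{n+1})^2\le\rho(x_n)^2+a_n\varepsilon_k$, whence

$$0<\beta^2-(\beta-\varepsilon/2)^2\le\varepsilon_kL_k.$$

It follows that $L_k\to\infty$. But all points of these runs satisfy $\rho\ge\varepsilon/2-M/k$, which contradicts Lemma 3.3(ii). □

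Call $G$ *coercive on $T(E)$* if there are $b\in K$ and $\alpha,r_0>0$ such that

$$\langle Gy,j(y-b)\rangle\ge\alpha\|y-b\|^2\quad\text{for all }y\in T(E)\text{ with }\|y-b\|\ge r_0.\tag{3.16}$$

This holds if $G$ is strongly accretive, and it holds vacuously if $T(E)$ is bounded.

**Theorem 3.5.** *Let $E$ be a real uniformly smooth Banach space, $T:E\to E$ a nonexpansive map with $K=\mathrm{Fix}(T)\ne\emptyset$, and $G:E\to E$ a Lipschitz map which is accretive on $T(E)$. Assume* (S) *and one of* (H1), (H2). *Let $\sigma\in(0,1)$, let $\{\lambda_n\}\subset[0,1]$ satisfy* C1 *and* C2, *and define $\{x_n\}$ by* (1.3).

(a) *If $\Omega$ is nonempty and bounded, then for all $\delta>0$ and $x_0\in E$, either $\operatorname{dist}(x_n,\Omega)\to0$ or $\|x_n\|\to\infty$.*

(b) *If $\Omega$ is nonempty and bounded, then for each $r>0$ there is $\delta_0>0$, independent of $\{\lambda_n\}$, such that $\operatorname{dist}(x_n,\Omega)\to0$ whenever $0<\delta\le\delta_0$ and $\operatorname{dist}(x_0,\Omega)\le r$.*

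(c) *If $G$ is coercive on $T(E)$, then $\Omega$ is nonempty and bounded, and $\operatorname{dist}(x_n,\Omega)\to0$ for all $\delta>0$ and $x_0\in E$.*

*In particular, in* (b) *and* (c), *$\{x_n\}$ converges strongly to the solution of $\mathrm{VI}(G,K)$ whenever that solution is unique.*

*Proof.* (a) If $\|x_n\|\not\to\infty$, there is $r$ such that $\rho(x_n)\le r$ infinitely often. Given $\varepsilon>0$, take $k$ from Lemma 3.4. By C1, there is $m$ with $\rho(x_m)\le r$ and $a_n\le1/k$ for all $n\ge m$. Apply the lemma to the runs starting at $x_m$. By C2, $\rho(x_n)\le\varepsilon$ for all large $n$.

(b) Take $k$ from Lemma 3.4 with $\varepsilon=1$, and put $\delta_0=1/k$. Then $\{x_n\}$ is bounded, and (a) applies.

(c) Let $b,\alpha,r_0$ be as in (3.16). For $y=R_su$, (3.1) gives

$$\|y-b\|^2+s\langle Gy,j(y-b)\rangle\le\|u-b\|\,\|y-b\|.$$

So $R_s$ maps the closed ball with center $b$ and radius $r_0$ into itself, and therefore $\Omega\ne\emptyset$. By (1.1) and (3.16), $\Omega$ lies in that ball.

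Let $y\in T(E)$ and $\|y-b\|\ge r_0$. Then $\|Gy\|\le(\kappa+\|Gb\|/r_0)\|y-b\|$. By (3.16), homogeneity, and the uniform continuity of $j$ on bounded sets, there is $s_0\in(0,1]$, independent of $y$, such that $\langle Gy,j(y-b-sGy)\rangle\ge0$ for $0\le s\le s_0$. For these $s$,

$$\|y-b-sGy\|^2\le\|y-b\|^2-2s\langle Gy,j(y-b-sGy)\rangle\le\|y-b\|^2.$$

If instead $\|y-b\|<r_0$, then $\|y-b-sGy\|\le r_1:=(1+\kappa)r_0+\|Gb\|$. Taking $y=Tx_n$ and $s=\delta\lambda_{n+1}$, we obtain

$$\|x_{n+1}-b\|\le\max\{\|x_n-b\|,r_1\}$$

for all large $n$. Thus $\{x_n\}$ is bounded, and (a) applies. □

The geometric condition in (H1) is exact.

**Theorem 3.6.** *For a real uniformly convex and uniformly smooth Banach space $E$, the following are equivalent.*

(i) *$E$ has no contractively complemented Euclidean plane.*

(ii) *Assertion* (a) *of Theorem 3.5 holds for all data satisfying* (A), (S), C1, *and* C2.

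(iii) *Assertion* (b) *of Theorem 3.5 holds for all such data.*

*Proof.* By Theorem 3.5, (i) implies (ii) and (iii). Conversely, let $P$ be a norm-one projection onto a Euclidean plane $Z$, and let $N$ be a quarter turn of $Z$. Take $T=P$ and $G=NP$. For $u,v\in Z$, the pairing $\langle u,j(v)\rangle$ is their inner product. Hence $D=0$ on $Z\times Z$ and $\Omega=\{0\}$. Condition (S) holds because $T$ is compact.

For $0\ne x_0\in Z$, we have $x_{n+1}=x_n-a_nNx_n$, so $\|x_{n+1}\|^2=(1+a_n^2)\|x_n\|^2$. With $\lambda_n=1/n$ and any $\delta>0$, the norms converge to a finite positive limit. Thus (ii) and (iii) both fail. □

**Corollary 3.7.** *Let $E$ be a real $L_p$ space, $1<p<\infty$, $p\ne2$. Let $T:E\to E$ be nonexpansive with a fixed point, let $G:E\to E$ be Lipschitz and accretive, and assume* (S). *Then, for $\sigma\in(0,1)$ and $\{\lambda_n\}\subset[0,1]$ satisfying* C1 *and* C2, *assertions* (a)–(c) *of Theorem 3.5 hold. The corresponding statement is false in every Hilbert space of dimension at least two.*

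*Proof.* By Lemma 2.5, a contractively complemented plane in $L_p$ is isometric to $\ell_p^2$, which is not Euclidean. So (H1) holds. In Hilbert space, the map $G=NP$ in the preceding proof is monotone on the whole space. □

**Corollary 3.8.** *Let $E$ be a real uniformly smooth Banach space, $T:E\to E$ nonexpansive with a fixed point, and $G:E\to E$ Lipschitz and strongly accretive. For $\sigma\in(0,1)$, $\{\lambda_n\}\subset[0,1]$ satisfying* C1 *and* C2, *and any $\delta>0$, the sequence* (1.3) *converges strongly to the unique solution of $\mathrm{VI}(G,K)$. This includes* [3, Theorem 3.4].

*Proof.* Strong accretivity implies (S), (H2), (3.16), and uniqueness. Apply Theorem 3.5(c). □

Finally, we drop condition (S).

**Theorem 3.9.** *Assume* (A), C1, C2, *and one of* (H1), (H2). *If $\Omega=\{x^*\}$ and the sequence* (1.3) *is bounded, then*

$$\lim_{N\to\infty}\frac{\sum_{n<N}\lambda_{n+1}\,|\langle v,j(x_n-x^*)\rangle|}{\sum_{n<N}\lambda_{n+1}}=0\qquad\text{for every }v\in E.$$

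*Proof.* Suppose that, for some $v$, the quotient stays above a positive number along $N_k\to\infty$. Choose $m_k\to\infty$ with $t_{m_k}/t_{N_k}\to0$. By (R), the runs $x_{m_k},\dots,x_{N_k}$ form a fine sequence, and their durations tend to infinity.

Let $v_i$ maximize $|\langle v,j(\cdot-x^*)\rangle|$ on $B_i$. By Lemma 3.3(i) and (3.11), the averages of these maxima tend to zero along $V$. Each block has weight at most $2$, and the blocks cover each run except for a part of weight at most $1$. Hence the quotient tends to zero along $V$, a contradiction. □

*Remark 3.10.* Accretivity in $L_p$ does not imply strictness or paramonotonicity. On $\ell_4$, let

$$G(\xi_1,\xi_2,\xi_3,\dots)=(\xi_1+2\sqrt2\,\xi_2,\ \xi_2-2\sqrt2\,\xi_1,\ \xi_3,\dots).$$

Then

$$\langle G\xi,j_4(\xi)\rangle=(\xi_1^2-\xi_2^2+\sqrt2\,\xi_1\xi_2)^2+\sum_{l\ge3}\xi_l^4.$$

So $G$ is accretive and injective, while $D(\xi,0)=0$ along two lines. Since $G-I$ has finite rank, (S) holds for every $T$. Corollary 3.7 therefore gives $\operatorname{dist}(x_n,\Omega)\to0$ for every translate $G-f$ and every nonexpansive $T$ with bounded range.

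*Remark 3.11.* Condition (S) cannot be deleted from Corollary 3.7. On $\ell_p$, let $(Tx)(l)=(1-2^{-l})x(l)$ and $(Gx)(l)=-1/l$ for $l\ge1$. Then $\Omega=K=\{0\}$. With $x_0=0$, $\lambda_n=1/n$, and any $\delta>0$,

$$x_{2^l}(l)\ge(1-2^{-l})^{2^l}\,\frac{\sigma\delta}{l}\sum_{n=1}^{2^l}\frac1n\ge\frac{\sigma\delta\log2}{4}.$$

Thus $x_n\not\to0$.

*Remark 3.12.* When $\Omega$ has more than one point, Theorem 3.5 asserts convergence to the set $\Omega$ and not to a single point of it. The proof gives no explicit value of $\delta_0$ and no rate.

## References

[1] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

[2] H. K. Xu and T. H. Kim, "Convergence of hybrid steepest-descent methods for variational inequalities," *J. Optim. Theory Appl.*, vol. 119, pp. 185–201, 2003.

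[3] C. E. Chidume, C. O. Chidume, and B. Ali, "Approximation of fixed points of nonexpansive mappings and solutions of variational inequalities," *J. Inequal. Appl.*, Article ID 284345, 2008.

[4] L.-C. Ceng, Q. H. Ansari, and J.-C. Yao, "Mann-type steepest-descent and modified hybrid steepest-descent methods for variational inequalities in Banach spaces," *Numer. Funct. Anal. Optim.*, vol. 29, pp. 987–1033, 2008.

[5] B. Ali, G. C. Ugwunnadi, and Y. Shehu, "A general iterative algorithm for nonexpansive mappings in Banach spaces," *Ann. Funct. Anal.*, vol. 2, no. 2, pp. 10–21, 2011.

[6] J. S. Jung, "Iterative methods for pseudocontractive mappings in Banach spaces," *Abstr. Appl. Anal.*, Article ID 643602, 2013.

[7] N. Ogura and I. Yamada, "Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping," *Numer. Funct. Anal. Optim.*, vol. 24, pp. 129–135, 2003.

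[8] Y. Wang and H.-K. Xu, "Hybrid method for a class of accretive variational inequalities involving nonexpansive mappings," *J. Inequal. Appl.*, article 217, 2014.

[9] D. Cortild, M. Marschner, and M. Staudigl, "Regularization methods for solving hierarchical variational inequalities with complexity guarantees," arXiv:2512.20772, 2025.

[10] Yu. I. Lyubich, "On the boundary spectrum of contractions in Minkowski spaces," *Siberian Math. J.*, vol. 11, pp. 271–279, 1970.

[11] B. Lemmens and O. van Gaans, "Dynamics of non-expansive maps on strictly convex Banach spaces," *Israel J. Math.*, vol. 171, pp. 425–442, 2009.

[12] R. Sine, "A nonlinear Perron–Frobenius theorem," *Proc. Amer. Math. Soc.*, vol. 109, pp. 331–336, 1990.

[13] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *J. Math. Soc. Japan*, vol. 27, pp. 640–665, 1975.

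[14] M. Benaïm and S. J. Schreiber, "Ergodic properties of weak asymptotic pseudotrajectories for semiflows," *J. Dynam. Differential Equations*, vol. 12, pp. 579–598, 2000.

[15] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[16] F. E. Browder, "Nonlinear eigenvalue problems and Galerkin approximations," *Bull. Amer. Math. Soc.*, vol. 74, pp. 651–656, 1968.

[17] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *J. Math. Anal. Appl.*, vol. 75, pp. 287–292, 1980.

[18] R. E. Bruck Jr., "Nonexpansive projections on subsets of Banach spaces," *Pacific J. Math.*, vol. 47, pp. 341–355, 1973.

[19] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proc. Amer. Math. Soc.*, vol. 125, pp. 3641–3645, 1997.

[20] M. Edelstein and R. C. O'Brien, "Nonexpansive mappings, asymptotic regularity and successive approximations," *J. London Math. Soc.* (2), vol. 17, pp. 547–554, 1978.

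[21] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *Amer. J. Math.*, vol. 93, pp. 265–298, 1971.

[22] T. Ando, "Contractive projections in $L_p$ spaces," *Pacific J. Math.*, vol. 17, pp. 391–405, 1966.

[23] L. Tzafriri, "Remarks on contractive projections in $L_p$-spaces," *Israel J. Math.*, vol. 7, pp. 9–15, 1969.

[24] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Anal.*, vol. 16, pp. 1127–1138, 1991.
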